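# THE COMPLEXITY OF FISHER'S DUAL FOR THE ONE-MACHINE SCHEDULING PROBLEM

Claude

*Autonomous unpublished manuscript*

Fisher's dual problem gives a lower bound on the minimum total tardiness of $n$ jobs on one machine. We show that, for data written in binary, this bound is provably harder to compute than the minimum itself. Its complexity is doubly exponential in $n$: up to polynomial factors, time $2^{O(2^n n\log n)}$ is sufficient and time $2^{\Omega(2^n)}$ is necessary. No complexity assumption is needed. Evaluating the bound is EXPTIME-complete, even on instances with so few jobs that an optimal sequence can be found in polynomial time. We also determine how closely the bound can be estimated. If $T$ is the total process time, the duality gap is always less than $T$, and an estimate with error $T$ takes polynomial time. For every fixed $\delta>0$, an estimate with error $T^{1-\delta}$ is EXPTIME-hard.

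## 1. Introduction

In the one-machine tardiness problem, $n$ jobs with integer process times $p_j$ and due dates $d_j$ are sequenced to minimize the total amount by which they finish late. Let $T=\sum p_j$ and let OPT be the minimum. The problem is NP-hard [5], but it can be solved in $O(n2^n)$ operations [9] or in pseudopolynomial time [13], and it has a fully polynomial approximation scheme [14].

Fisher [7] obtained a very sharp lower bound $w^*$ by putting a price on each of the $T$ time periods, while retaining a forest of the precedence relations supplied by Emmons' rules [6]. He noted that the work grows with the process times, and suggested dropping most of the prices when these are large. We ask whether the difficulty belongs to his method or to the number $w^*$. Is the bound easier to compute than the optimum which it bounds?

It is exponentially harder. We construct instances with $n\le\log_2\log_2T+O(1)$, on which dynamic programming finds OPT in polynomial time, but on which every algorithm for $w^*$ needs time $T^{\Omega(1)}$ and $2^{\Omega(2^n)}$. This remains true if an error $T^{1-\delta}$ is allowed (Theorem 6.4). Both the dependence on $n$ and the error are nearly best possible. The bound can be computed in time $2^{O(2^n n\log n)}$ times a polynomial in the input length (Theorem 3.2), and it always lies within $T$ of OPT (Theorem 3.3). The hard instances have very large process times, unlike the test problems of [7].

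A fractional solution is a mixture of sequences in which jobs may be repeated or omitted. We let each sequence represent one step of a long computation. Six precedence arcs, imposed only on average, force the steps to fit together. The input cannot prescribe these arcs or any time windows. It consists of process times and due dates alone, so the arcs must come from Emmons' rules and the windows from optimal prices.

Without the precedence relations, $w^*$ is the usual time-indexed bound [21], which has been studied through column generation [1] and transportation problems [17]. Arbitrary precedence relations can be retained by means of minimum cuts [15]. All these methods are pseudopolynomial. The closest complexity results known to us concern other relaxations. Some linear relaxations are as hard as general linear programming [19], surrogate and group relaxations are NP-hard [4], and a bounded-cost dynamic flow problem is PP-hard in a fixed graph [11]. The general principle that succinct descriptions raise complexity goes back to [16] and [18]. We borrow the linear programming view of space-bounded games from [3], an interactive proof from [8], and the theory of simplices with one interior lattice point from [2, 10, 22].

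Section 2 defines the bound and Section 3 gives the positive results. Section 4 represents a computation by a measure on the integer points of a polytope. Section 5 constructs the scheduling problem, and Section 6 proves the lower bounds.

## 2. Sequencing rules and the dual problem

We assume $p_j\ge1$ and $d_j\ge0$. For a partial order $\prec$ on the jobs put
$$E_k=p_k+\sum_{i\prec k}p_i,\qquad L_j=T-\sum_{i\succ j}p_i .$$
Start with the empty order. As long as some incomparable pair $j,k$ satisfies one of
$$p_j\le p_k,\quad d_j\le\max(E_k,d_k),\tag{2.1}$$
$$p_j>p_k,\quad d_j\le d_k,\quad d_k+p_k\ge L_j,\tag{2.2}$$
$$d_k\ge L_j,\tag{2.3}$$
add $j\prec k$ and take the transitive closure. Then form a set $A$ of arcs by joining each job which has successors to one of its immediate successors. These choices may be made by any polynomial-time rule.

Let $X$ be the set of integer vectors of start times satisfying the *windows* $E_j-p_j\le x_j\le L_j-p_j$ and the conditions $x_k\ge x_j+p_j$ for $(j,k)\in A$. Fisher's bound is
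$$w^*=\max_u\ \min_{x\in X}\Big[\sum_j\Big((x_j+p_j-d_j)^++\sum_{t=x_j+1}^{x_j+p_j}u_t\Big)-\sum_{t=1}^Tu_t\Big],$$
and $w^*\le\mathrm{OPT}$ [7].

By linear programming duality, $w^*$ is the least expected tardiness of a random $x\in X$ for which each period contains one job on average. Let $\mu_j$ be the distribution of $x_j$. It is supported in the window of $j$, and
$$\sum_j\sum_{s=t-p_j}^{t-1}\mu_j(s)=1,\qquad t=1,\dots,T,\tag{2.4}$$
$$\sum_{s\le t}\mu_k(s)\le\sum_{s\le t-p_j}\mu_j(s),\qquad (j,k)\in A,\ \text{all }t.\tag{2.5}$$
Conversely, such distributions give a random $x\in X$ if all are sampled at one common random quantile. Thus $w^*$ is the value of a linear program of size polynomial in $T$.

Subtracting consecutive equations (2.4) shows that $\mu$ is a unit flow from time $0$ to time $T$. It is therefore a mixture of *pseudo-schedules* [1], that is, sequences of copies of jobs which fill $[0,T]$ exactly. Each job has one copy on average. Condition (2.5) says that, at every time, the expected number of started copies of $k$ is at most the expected number of completed copies of $j$. This description shows that multiplying all data by a positive integer multiplies $w^*$ by that integer.

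## 3. Computation and estimation of the bound

Although a short job may fit into $[0,T]$ many times, the number of copies actually used is bounded in terms of $n$.

**Lemma 3.1.** *In a feasible mixture, no pseudo-schedule of positive probability contains more than $K=n^{2^{n-1}}$ copies of a job.*

**Proof.** We use the following result of Averkov [2, Theorem 3.1]. If a lattice simplex of dimension $d$ has exactly one interior lattice point, then the barycentric coordinates of that point are at least $(d+1)^{-2^d}$.

Record each pseudo-schedule by its vector $y$ of numbers of copies. Then $p\cdot y=T$, and the mean of $y$ is the all-ones vector $\mathbf 1$. Fix a vector $y^1\ne\mathbf 1$ of positive probability. Maximize its coefficient over all representations of $\mathbf 1$ as a nonnegative combination of the vectors which occur. A basic optimal solution gives $\mathbf 1=\sum_{i=1}^q\lambda_iy^i$ with $q\le n$, independent $y^i$, and all $\lambda_i>0$. Multiplying by $p$ gives $\sum\lambda_i=1$.

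An integer point $y$ in the relative interior of the simplex spanned by the $y^i$ has all coordinates positive. Since $p\cdot y=T$, it equals $\mathbf 1$. Averkov's theorem, applied in the affine hull, gives $\lambda_1\ge1/K$. Finally, $\lambda_1y^1\le\mathbf 1$. ∎

**Theorem 3.2.** *The bound $w^*$ can be computed in time $2^{O(2^n n\log n)}$ times a polynomial in the input length.*

**Proof.** Every start time used by a feasible $\mu$ has the form $\sum y_jp_j$ with integers $0\le y_j\le K$. Keep only the variables for these at most $(K+1)^n$ times. Impose (2.4) and (2.5) only for the first value of $t$ and where one of their sums changes. Solve the resulting linear program by a polynomial algorithm. ∎

For the duality gap we round a transportation bound of the kind introduced by Lawler [12]. The rounding of partial sums in order of size is related to that of Shmoys and Tardos [20].

**Theorem 3.3.** *Every instance satisfies $w^*>\mathrm{OPT}-T$. A number within $T$ of $w^*$ can be computed in polynomial time.*

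**Proof.** Index the jobs so that $p_1\le\dots\le p_n$. Assign amounts $q_{jt}\ge0$ of job $j$ to periods $t=1,\dots,T$, with $\sum_tq_{jt}=p_j$ and $\sum_jq_{jt}=1$, at unit cost $(t-d_j)^+/p_j$. Every feasible $\mu$ gives such an assignment at no greater cost. Among the cheapest assignments, choose one maximizing $\sum jt\,q_{jt}$. Then
$$q_{is}q_{jt}=0\quad\text{if } j<i,\ s<t,\ \text{and either } s\ge d_j \text{ or } d_i\ge d_j.\tag{3.1}$$
Otherwise an exchange of equal amounts would increase the second objective without increasing the cost.

For integers $t\ge0$ let $r_j(t)=\sum_{s>t}q_{js}/p_j$ if $t\ge d_j$, and $r_j(t)=0$ otherwise. Put
$$R_j(t)=\sum_{i\ge j}r_i(t),\qquad \xi_j(t)=\lceil R_j(t)\rceil-\lceil R_{j+1}(t)\rceil\in\{0,1\}.$$
The cost of the assignment is $\sum_{t=0}^{T-1}R_1(t)\le w^*$.

We claim that $\xi_j(t+1)\le\xi_j(t)$ for $t\ge d_j$. This is clear if $r_j(t+1)=0$. Otherwise (3.1) shows that no job $i>j$ is processed in period $t+1$. It also shows that a job $i>j$ with $d_i=t+1$ has $r_i(t+1)=1$. Hence $R_{j+1}(t+1)-R_{j+1}(t)$ is an integer. Since $r_j(t+1)\le r_j(t)$, the claim follows.

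Give job $j$ the deadline $\bar d_j=d_j+\sum_t\xi_j(t)$. We have $\sum_{i\ge j}\xi_i(t)\ge R_j(t)$ for all $j$, so summation by parts gives $\sum p_j\xi_j(t)\ge\sum p_jr_j(t)$. Therefore
$$\sum_{\bar d_j\le t}p_j=\sum_{d_j\le t}p_j(1-\xi_j(t))\le\sum_{d_j\le t}p_j(1-r_j(t))\le t .$$
Sequencing in order of deadline meets all deadlines, and so
$$\mathrm{OPT}\le\sum_{t=0}^{T-1}\lceil R_1(t)\rceil<w^*+T.$$

Since $\mathrm{OPT}\le nT$, the scheme of [14] with relative error $1/n$ returns a value $z\in[\mathrm{OPT},\mathrm{OPT}+T]$. Then $z-T$ is within $T$ of $w^*$. ∎

## 4. Representation of a computation

Fix a language decidable in deterministic time $2^{O(m)}$, and an input of length $m$. Constants may depend on the language.

Goldwasser, Kalai and Rothblum [8] proved that every language in P has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$, whose verifier uses polynomial time and logarithmic space. Apply this to an exponentially padded version of our language, keeping the position of the input head in a counter. We obtain a fixed one-tape machine which uses $O(m)$ cells and halts on every run.

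Each nonhalting configuration $C$ has two successors $C',C''$, possibly equal. According to the state, the successor is selected either by *choice* or by fair *chance*. The *value* of a reachable configuration is the largest probability of acceptance from it. The initial configuration $C_0$ has value $1$ for a yes-input and value at most $1/2$ for a no-input.

The *view* of a configuration consists of its state, the scanned symbol and the two neighbouring symbols. Read the rest of the tape as two numbers $\ell_1,\ell_2$ in the base $b$ of the alphabet, with blank equal to zero and the nearest symbols least significant. Choose $\ell^*=2^{O(m)}$ so that $\ell_1,\ell_2<\ell^*$ in all reachable configurations.

We identify a configuration with the integer
$$\iota+\iota^*(\text{left}+b^2\ell^*\cdot\text{right}).$$
Here $0\le\iota<\iota^*$ numbers the pair of state and scanned symbol, and "left" and "right" are the whole tape contents on the two sides. For a fixed view, $C,C',C''$ are integer affine functions of $(\ell_1,\ell_2)$. For $0\le\ell_1,\ell_2<\ell^*$, distinct configurations among these have distinct codes, all less than some $\Gamma=2^{O(m)}$.

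Think of three registers, each holding tokens at integer addresses. An operation adds $c_i$ tokens at address $\alpha_i$ of register $i$, for $i=1,2,3$. We allow the following operations.

| Operation | $(c_1,c_2,c_3)$ | $(\alpha_1,\alpha_2,\alpha_3)$ |
|---|---|---|
| start | $(1,0,0)$ | $(C_0,C_0,C_0)$ |
| move, $C$ a chance configuration | $(-2,1,1)$ | $(C,C',C'')$ |
| move, $C$ a choice configuration | $(-2,1,1)$ | $(C,C',C')$ or $(C,C'',C'')$ |
| stop, $C$ accepting | $(-1,0,0)$ | $(C,C,C)$ |
| transfer | $(1,-1,0)$ or $(1,0,-1)$ | $(C,C,C)$ |

A *type* is one alternative in this table together with a compatible view. The number $q$ of types is constant. Put $H=2(1+2\Gamma)$ and $D=q+10$. Consider integer vectors
$$z=(\beta_0,\dots,\beta_q,\ \ell_1,\ell_2,\ \alpha_1,\alpha_2,\alpha_3,\ c_1,c_2,c_3,\ f)$$
in the box where $0\le\beta_i\le1$ and all other coordinates lie in $[-H,H]$. Let $Q$ be the set of those satisfying the following conditions.

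- Suppose $\beta_0=0$ and exactly one $\beta_i$ is $1$. Then $0\le\ell_1,\ell_2<\ell^*$, and $c,\alpha$ describe the operation of type $i$ with these parameters. Also $f=H-1$ for a start and $f=-1$ otherwise.
- For every other pattern $\beta$, we have $c=0$ and $f=-1$. These points are called *blank*.

In particular, $c=0$ whenever $\beta_0=1$. Let $\bar z$ be the centre of the box.

The set $Q$ is the set of integer solutions of a constant number of inequalities $g(z)\ge0$, with integer coefficients of magnitude $2^{O(m)}$, all valid at $\bar z$. To see this, begin with the inequalities of the box. To each inequality required for a particular pattern, add a large multiple of the Hamming distance from $\beta$ to that pattern. This distance is affine in $\beta$ and is at least $1$ at $\bar z$.

For a nonnegative measure $\nu$ on $Q$, let $\Delta(\nu)$ be the largest of the numbers
$$\Big|\int f\,d\nu\Big|,\qquad\Big|\int c_i\,1[\alpha_i=x]\,d\nu\Big|\quad(i=1,2,3;\ x\in\mathbb Z).$$

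**Lemma 4.1.** *For a yes-input there is a probability measure on $Q$ with mean $\bar z$ and $\Delta=0$. For a no-input every measure satisfies $\nu(Q)\le7H^2\Delta(\nu)$.*

**Proof.** For a yes-input, fix optimal choices, and let $h(C)$ be the probability of visiting $C$. Give weight $1$ to a start, weight $h(C)/2$ to the move used at $C$, and weight $h(C)$ to the stop at an accepting $C$. Add the transfers which empty registers 2 and 3. Every address is now balanced, and the total weight is at most $1+2\Gamma=H/2$.

For each point used, give equal weight to the blank point obtained by complementing $\beta$ and negating $\ell$ and $\alpha$. Raise the total weight to $H$ by using equally the two blank points with $\ell=0$, $\alpha=0$ and all $\beta_i$ equal. Divide by $H$. The coordinates $\beta,\ell,\alpha$ have the required means by symmetry. The mean of $c$ is zero by balance, and that of $f$ is zero because the start has probability $1/H$.

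For a no-input, let $\Phi(C)$ be one minus the value of $C$ if $C$ is reachable, and let $\Phi=0$ at all other addresses. Every point of $Q$ satisfies $\sum_ic_i\Phi(\alpha_i)\ge0$, and for a start this sum is at least $1/2$. Integrating shows that the mass $\nu_0$ of the starts satisfies $\nu_0/2\le3\Gamma\Delta$. Hence $\nu(Q)=H\nu_0-\int f\,d\nu\le7H^2\Delta$. ∎

## 5. Construction of the scheduling problem

The construction has three steps. The first two produce a constant number of *variable jobs*, whose numbers of copies will encode a point of $Q$.

*Step 1. Numbers of copies.* For each inequality $g\ge0$ of $Q$, let $\gamma_g=2g(\bar z)+1$, a positive integer. Define the Sylvester numbers by $\sigma_1=2$ and $\sigma_{k+1}=\sigma_1\cdots\sigma_k+1$. Take the least $r\ge1$ for which
$$N=\tfrac52\,\sigma_1\cdots\sigma_r\ \ge\ 10^4H+7\max\gamma_g^2,$$
and put $\sigma_0=2N$. Then $N$ is odd, every $\sigma_k$ with $k\le r$ divides $2N$, and $2^{2^{r-1}}\le N\le2^{O(m)}$. Since $\sum_{k=1}^r1/\sigma_k=1-1/(\sigma_1\cdots\sigma_r)$, we have
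$$\sum_{k=0}^r\frac1{\sigma_k}=1-\frac2N.\tag{5.1}$$

Put $v_l(z)=z_l-\frac12$ for the coordinates $\beta_i$, and $v_l(z)=z_l+\beta_0-\frac12$ for the others. The map $v$ is a bijection from $\mathbb Z^D$ to $(\mathbb Z+\frac12)^D$, and $v(\bar z)=0$. Write
$$\tfrac{N-1}2=\lambda_g\gamma_g+\rho_g,\qquad 0\le\rho_g<\gamma_g,$$
so that $\lambda_g\ge\gamma_g+2$. Finally put
$$(o_1,\dots,o_7)=(\alpha_1,-\alpha_1,\alpha_2,-\alpha_2,\alpha_3,-\alpha_3,0).$$
Each variable job $k$ is given a count function $y_k(z)$ and a nominal length $\pi_k$. Here $1\le s\le6$ and $1\le l\le D$.

| Job | $y_k(z)$ | $\pi_k$ |
|---|---|---|
| $I_s$ | $\frac{N-1}2+\beta_0+c_{\lceil s/2\rceil}$ | $2s-1$ |
| $J_s$ | $\frac{N-1}2+\beta_0$ | $2s$ |
| $U_s$ | $\frac{N-1}2+\beta_0+o_{s+1}-o_s$ | $100N$ |
| $Y_g$ | $\lambda_g(2g(z)+1)+\rho_g+\beta_0$ | $1$ |
| $Y_l^-$ | $\frac N2-3v_l$ | $(D+l)W$ |
| $Y_l^+$ | $\frac N2+v_l$ | $3(D+l)W-\zeta_l$ |

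Every $y_k$ has integer coefficients and equals $N/2$ at $\bar z$. Thus $y_k=N/2+\sum_lM_{kl}v_l$ with integers $M_{kl}$. We take $\zeta_l=\sum\pi_kM_{kl}$, summed over the jobs in the first four rows, and $W=10^6N+2\max|\zeta_l|$. Then
$$\sum_k\pi_kM_{kl}=0\quad\text{for every }l,\tag{5.2}$$
where the sum is over all variable jobs. On $Q$ all counts are at least $1$, and those of $I_s,J_s,U_s$ are at most $N$.

*Step 2. Process times.* Number the variable jobs other than the $Y_l^+$ from $1$ to $h$. Let
$$\bar\pi=\sum\pi_k,\qquad \bar M=1+\sum|M_{kl}|,\qquad B=400N\bar\pi\bar M,\qquad\omega=B^{h+1},$$
and set
$$p_k=\pi_k\omega+B^k\quad(k\le h),\qquad p(Y_l^+)=\pi(Y_l^+)\,\omega-\sum_{k\le h}M_{kl}B^k.$$
These times are distinct, are at least $\omega$, and differ from $\pi_k\omega$ by less than $\omega/(100N)$. Put $P=\frac N2\sum p_k$, summed over the variable jobs, and $\eta=P/100$.

The number $P$ is divisible by $200N$, and $\eta\ge5000N^2\omega$. The variable jobs have total length $2P/N<\eta$. For $z\in Q$, all the prescribed copies of the $I_s,J_s,U_s$ together have length at most $700N^2\omega<\eta$.

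**Lemma 5.1.** *A nonnegative integer vector $y$, indexed by the variable jobs, satisfies $\sum p_ky_k=P$ if and only if $y=y(z)$ for some $z\in Q$.*

**Proof.** By (5.2) and the definition of the process times, $\sum_kp_kM_{kl}=0$. Hence $\sum p_ky_k(z)=P$ for all $z$.

Conversely, suppose $\sum p_ky_k=P$. Then $y_k\le N\bar\pi$. Choose the integer vector $z$ for which $y$ and $y(z)$ agree on the jobs $Y_l^+$. Subtracting the two equations gives
$$\sum_{k\le h}B^k\big(y_k-y_k(z)\big)\equiv0\pmod{B^{h+1}}.$$
Each difference is an integer of magnitude at most $N\bar\pi\bar M<B$, so all of them vanish.

It remains to show $z\in Q$. For $g=1-\beta_0$, the count of $Y_g$ is negative when $\beta_0\ge2$. Hence $\beta_0\le1$. If now any $g(z)\le-1$, the count of $Y_g$ is at most $-\lambda_g+\gamma_g<0$, which is impossible. ∎

*Step 3. Remaining jobs and due dates.* Add jobs $S_1,\dots,S_{14}$, jobs $F_0,\dots,F_r$, and two jobs $Z$ and $G$. All jobs except $Z$ and $G$ are arranged in *layers*. Put $e_a=100+97a$ for $0\le a\le14$, and $e_{15}=1558$.

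| Job | Layer | Process time | Due date |
|---|---|---|---|
| $Y_g,\ Y_l^\pm$ | $0$ | as above | just after $159\eta$ |
| $S_a\ (a\le13)$ | $a$ | $97\eta$ | $(87+98a)\eta$ |
| $S_{14}$ | $14$ | $97\eta$ | $1458\eta$ |
| $I_s,\ J_s$ | $2s-1$ | as above | $e_{2s-1}\eta$ |
| $U_s$ | $2s$ | as above | $e_{2s}\eta$ |
| $F_k$ | $15$ | $P/\sigma_k$ | just after $1558\eta$ |
| $Z$ | | $100\eta$ | $159\eta$ |
| $G$ | | $150\eta$ | $0$ |

"Just after $t$" means that the jobs of the layer receive the due dates $t+1,t+2,\dots$ in decreasing order of length. These increments are less than $\eta$.

By (5.1), the variable jobs and the $F_k$ have total length $P$. Thus $T=1708\eta$. The instance is constructed in polynomial time and satisfies
$$T=2^{O(m)},\qquad 2^n=O(m),\qquad n\le\log_2\log_2T+O(1).\tag{5.3}$$
From now on, numerical times such as $159$ or $e_a$ are in units of $\eta$.

**Lemma 5.2.** *If $j\prec k$, then either $j$ lies in a lower layer than $k$, or $(j,k)=(I_s,J_s)$ for some $s$. The six arcs $(I_s,J_s)$ belong to $A$. A job $k$ in layer $a$ satisfies*
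$$E_k\le e_a-99,\qquad L_k\ge e_a+150.\tag{5.4}$$

**Proof.** The permitted relations form a transitive set. We show by induction that the rules never leave it.

While the order is contained in this set, $Z$ and $G$ are incomparable with all other jobs. Moreover (5.4) holds. The first inequality follows from the total length of layers $0,\dots,a$. For $a\le14$ the second holds because $Z,G,S_1,\dots,S_a$ do not succeed $k$, and in layer 15 we have $L_k=T$. The table also gives, for $k$ in layer $a$,
$$d_k\ge e_a-12,\qquad d_k+p_k<e_a+150.$$

Consider (2.1). It fails for $k=G$, since all other due dates exceed $150$. For other $k$ we have $E_k\le d_k$, so it reads $p_j\le p_k$, $d_j\le d_k$. This is impossible if either job is $Z$ or if $j=G$. Due dates increase from each layer to the next. Within a layer, the only pair satisfying both inequalities is $(I_s,J_s)$.

Each of (2.2) and (2.3) implies $d_k+p_k\ge L_j$. This fails for $j\in\{Z,G\}$, where $L_j=T$. If both jobs lie in layers, it forces $j$ to lie in a lower one. If $j$ lies in a layer and $k\in\{Z,G\}$, then $p_j<p_k$ and $d_k<L_j$, so neither rule applies. This completes the induction.

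At termination, (2.1) ensures $I_s\prec J_s$. It also ensures that $J_s$ precedes every job in a higher layer, since all these jobs are longer and due later. (The shortest $F_k$ has length $P/2N$, a quarter of the total length of the variable jobs.) Thus $J_s$ is the only immediate successor of $I_s$. ∎

No job is comparable with all the others, so the preliminary reduction of [7] removes nothing.

We next specify prices. Let $\tau_a=86+98a$ for $a\le14$, and $\tau_{15}=1559$. Let $\theta_a=1$, except that $\theta_{13}=0.99$. Set
$$u_t=\sum_{a:\ t\le\tau_a\eta}\theta_a .$$
Apart from a constant, the tardiness plus price of a copy of $j$ completed at time $C$ is
$$\psi_j(C)=(C-d_j)^+-\sum_a\theta_a\min\{p_j,(C-\tau_a)^+\}.$$
Call the copy *tight* if $C$ minimizes $\psi_j$ over $[p_j,T]$.

**Lemma 5.3.**

(a) *A copy of a job in layer 0 is tight exactly when it is on time.*

(b) *For $a\le12$, a copy of $S_a$ is tight exactly when it covers $[\tau_a,\tau_a+1]$. A copy of a variable job in layer $a\ge1$ is tight exactly when it lies in $[\tau_a,e_a]$.*

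(c) *A copy of $S_{13}$ is tight exactly when it occupies $[1264,1361]$.*

(d) *The job $S_{14}$ is tight at $C=1458$, each $F_k$ is tight anywhere inside $[1458,1558]$, and $G$ is tight at $C=1708$. None of these jobs is tight with $C\le1264$.*

(e) *The job $Z$ is tight for $C\le159$ and for $C=1558$. It is not tight for $159<C\le1264$.*

**Proof.** The slope of $\psi_j$ is $1[C>d_j]$ minus the sum of $\theta_a$ over the points $\tau_a$ covered by the copy. These points are at least $98$ apart, so a job other than $Z,G$ covers at most one. Its slope is therefore nonpositive before $d_j$ and nonnegative afterwards. The tight values of $C$ form the maximal interval around $d_j$ on which the slope vanishes. This gives all the assertions about these jobs. For $S_{13}$, the slopes on the two sides of its due date are $-0.99$ and $0.01$.

For $Z$ and $G$, let $\psi^0\le\psi$ be the function obtained by changing $\theta_{13}$ to $1$. For $184\le C\le1458$ each job covers at least one point, so $\psi^0$ is nonincreasing there. Direct calculation gives
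$$\psi_Z^0(1458)=1,\quad\psi_Z(1558)=0,\qquad\psi_G^0(1458)=-440,\quad\psi_G(1708)=-539.5.$$
For $C\le184$ we have $\psi_Z=(C-159)^+$ and $\psi_G=C$. On $[1458,1558]$ the job $Z$ covers $\tau_{14}$, so $\psi_Z$ is nonincreasing. Afterwards it covers at most $\tau_{15}$, so $\psi_Z$ is nondecreasing. On $[1458,1708]$ the job $G$ covers $\tau_{14}$ or $\tau_{15}$, so $\psi_G$ is nonincreasing. The assertions follow. ∎

In the original time units, let $V$ be the sum over all jobs of the least tardiness plus price, minus $\sum_tu_t$. Lemma 5.3 gives $V$ in polynomial time. By (2.4), the tardiness of any feasible mixture is $V$ plus the expected total excess of its copies over their least costs. Hence $w^*\ge V$. All costs are multiples of $1/100$, so a copy which is not tight has excess at least $1/100$.

## 6. The lower bound

An *opening for $z\in Q$* is a sequence on $[0,1264]$ of the following form. It begins with the jobs of layer 0. Then, for $a=1,\dots,12$, it contains $S_a$ once, followed by the variable jobs of layer $a$. Each variable job $k$ has $y_k(z)$ copies. By Lemma 5.1 these fill the interval exactly. The *idle opening* is $Z,S_1,\dots,S_{12}$.

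The jobs $U_s$ turn addresses into times. Define the *slot* of $z$ for the pair $I_s,J_s$ to be the integer $o_s-(7-s)\beta_0$. If $c\ne0$, the slot is simply $o_s$.

**Lemma 6.1.** *There are constants $t_s$ with the following property. In an opening with slot $x$, all copies of $I_s$ and $J_s$ lie at distance less than $50N\omega$ from the time $t_s+100N\omega x$. If the copies of $I_s$ come first, the last of them ends within $200\omega$ of that time.*

**Proof.** Measure backwards from the end of the opening. The jobs $S_a$ contribute a fixed length. The jobs $U_s,\dots,U_6$ have altogether
$$(7-s)\Big(\frac{N-1}2+\beta_0\Big)-o_s=\text{constant}-x$$
copies, each of nominal length $100N\omega$. The counts of the $I$ and $J$ jobs are within $5/2$ of $N/2$, and their nominal lengths sum to $78\omega$. Replacing nominal lengths by actual ones changes the total by less than $\omega$. This proves the second assertion. The first follows because the copies of $I_s$, and those of $J_s$, have total length at most $13N\omega$ each. ∎

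**Lemma 6.2.** *For a yes-input, $w^*=V$.*

**Proof.** Let $\nu$ be the probability measure of Lemma 4.1. Form the following mixture.

- With probability $2/N$, draw $z$ from $\nu$. Use an opening for $z$ with each $I_s$ before $J_s$, followed by $S_{13},S_{14},Z,G$.
- With probability $1/\sigma_k$, for $k=0,\dots,r$, use the idle opening, followed by $S_{13},S_{14}$, then $\sigma_k$ copies of $F_k$, then $G$.

By (5.1) the probabilities sum to one. Since $y_k(\bar z)=N/2$, every job has one copy on average.

The jobs of layer 0 finish by $e_0$. For $1\le a\le12$, the job $S_a$ finishes in $[e_a-1,e_a]$, and the variable jobs of layer $a$ lie in this interval. Since $e_a\ge\tau_a+2$, Lemma 5.3 shows that all copies are tight. The windows hold by (5.4) and the fact that layer 0 has no predecessors. It remains to verify (2.5), which we do for every pair permitted by Lemma 5.2.

Suppose $j$ lies in layer $a$ and $k$ in a higher layer. All copies of $j$ finish by $e_a$, so only times $t<e_a$ matter. A copy of $k$ can start that early only if $k=S_{a+1}$ and the opening is not idle. In that case the same pseudo-schedule has already completed a copy of $j$. Thus (2.5) holds.

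Now consider $(I_s,J_s)$. Because $\Delta(\nu)=0$, the two jobs have the same expected number of copies in each slot. Different slots occupy disjoint time intervals, so we may treat one slot at a time. Let $t^*$ be its central time from Lemma 6.1.

Before $t^*-200\omega$, no copy of $J_s$ in the slot has started. After $t^*+200\omega$, all copies of $I_s$ in the slot are complete. At intermediate times, each opening with this slot has started at most $401$ copies of $J_s$. It has at most $401$ copies of $I_s$ unfinished, out of at least $N/2-3$. So (2.5) holds at all times. ∎

**Lemma 6.3.** *For a no-input, $w^*\ge V+T^{-2}$.*

**Proof.** Take a feasible mixture of tardiness $V+\varepsilon$. The expected number of copies which are not tight is at most $100\varepsilon$. Call a pseudo-schedule *good* if all its copies are tight and it contains each of $S_1,\dots,S_{13}$.

For $a\le13$, any two tight positions of $S_a$ overlap, so a pseudo-schedule has at most one tight copy. The probability that it has none therefore equals the expected number of copies of $S_a$ which are not tight. Hence the probability of not being good is at most $200\varepsilon$. Such pseudo-schedules contribute at most
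$$\xi=200\,\varepsilon T$$
to the expected number of copies of any job.

In a good pseudo-schedule, $S_{13}$ starts at $1264$. By Lemma 5.3, the part before it consists of $S_1,\dots,S_{12}$ once each, all copies of the variable jobs in the order of their layers, and possibly copies of $Z$. The variable jobs and $Z$ fill a total length $P=p_Z$. By Lemma 5.1, this part is the idle opening or an opening for a unique $z\in Q$.

Let $\nu(z)$ be the probability of a good pseudo-schedule with an opening for $z$. Every variable job satisfies
$$1-\xi\le\int y_k\,d\nu\le1.$$
Taking $k=J_1$ gives $\nu(Q)\ge(1-\xi)/N$. Each $c_i$ is the difference of two count functions. So is $f$, using the jobs $Y_l^+$ for the coordinates $f$ and $\beta_0$. Therefore
$$\Big|\int c_i\,d\nu\Big|\le\xi,\qquad\Big|\int f\,d\nu\Big|\le\xi.$$

Apply (2.5) to the arc $(I_s,J_s)$ at time $t_s+100N\omega(x+\frac12)$. By Lemma 6.1,
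$$\int c_{\lceil s/2\rceil}\,1[o_s\le x]\,d\nu\ge-\xi\qquad\text{for all integers }x.$$
Using $s=2i-1$ and $s=2i$, we find that both $\int c_i1[\alpha_i\le x]\,d\nu$ and $\int c_i1[\alpha_i>x]\,d\nu$ are at least $-\xi$. Their sum is at most $\xi$, so the first lies in $[-\xi,2\xi]$. Taking differences in $x$ gives $\Delta(\nu)\le3\xi$.

Lemma 4.1 now yields $(1-\xi)/N\le21H^2\xi$. Thus $\xi\ge1/(22NH^2)$ and $\varepsilon\ge1/(4400NH^2T)$. Finally, $T\ge5000N^2\omega\ge4400NH^2$. ∎

**Theorem 6.4.** *Fix $0<\delta<1$. There are constants $c>0$ and $c'$ such that the following hold, even for instances with $n\le\log_2\log_2T+c'$.*

(a) *Deciding whether $w^*$ is at most a given rational number is EXPTIME-complete. Computing a number within $T^{1-\delta}$ of $w^*$ is EXPTIME-hard.*

(b) *No deterministic Turing machine computes such a number in time $T^c$, or in time $2^{c2^n}$, multiplied by a polynomial in the input length.*

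*On these instances an optimal sequence can be found in polynomial time.*

**Proof.** The linear program of Section 2 gives membership in EXPTIME.

Multiply all data of our instance, and $V$, by $T^K$, where $K$ is a fixed integer with $K+1\ge4/\delta$. The new total process time is $T'=T^{K+1}$, and (5.3) remains valid. By Lemmas 6.2 and 6.3, the new bound equals $T^KV$ for a yes-input. For a no-input it exceeds $T^KV$ by at least $T^{K-2}>2(T')^{1-\delta}$. An estimate of the stated accuracy therefore decides the language.

By padding, some EXPTIME-complete language is decidable in time $2^{O(m)}$. This proves (a).

By the time hierarchy theorem, some language is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. For this language, (5.3) shows that both $(T')^c$ and $2^{c2^n}$ are $O(2^{m/2})$ when $c$ is small enough. A machine as in (b) would decide it in time $O(2^m)$, a contradiction.

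The last assertion follows from the $O(n2^n)$ algorithm of [9]. ∎

We close with two observations. First, the lower bound used only the six disjoint arcs $(I_s,J_s)$, while the mixture in Lemma 6.2 respects the entire order and all windows. Theorem 6.4 therefore holds for every set of relations between these two extremes, with or without windows. It covers in particular the stronger bound in which no Emmons relation is deleted.

Second, the arcs are the source of the difficulty. If arcs and windows are both dropped, deciding whether the bound is at most a given number is NP-complete.

For membership in NP, note that some optimal mixture has at most $n+1$ pseudo-schedules. In each of them, consider the copies lying between two consecutive due dates. They may be rearranged at no extra cost, with tardy jobs first in order of length and equal jobs together. Each pseudo-schedule then consists of $O(n^2)$ runs, and can be written down and evaluated in polynomial time.

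For hardness, let $K=n2^{n+1}$, and replace $p_j$ by $Kp_j+2^{j-1}$ and $d_j$ by $Kd_j$. The new optimum lies between $K\cdot\mathrm{OPT}$ and $K\cdot\mathrm{OPT}+n2^n$, so it determines OPT. Every pseudo-schedule now satisfies $\sum y_j2^{j-1}\equiv2^n-1\pmod{2^n}$. Thus $y_1$ is odd, and since its mean is one it always equals one. The same follows successively for $y_2,\dots,y_n$. The bound therefore equals the new optimum, and [5] applies.

We do not know whether $w^*$ can be approximated within a constant factor in polynomial time, or whether the factor $n\log n$ can be removed from the exponent in Theorem 3.2.
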